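# Socially Fair Matching: A Deterministic Efficient Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Socially Fair Matching, one chooses a perfect matching of an edge-weighted bipartite graph and charges each matched edge to one of two groups, so as to minimize the larger total charge. Bandyapadhyay, Fomin, Inamdar, Panolan and Simonov gave a randomized FPTAS and a deterministic $(1+\epsilon)$-approximation running in time $n^{O(1/\epsilon)}$.

We give a *deterministic* $(1+\epsilon)$-approximation running in time $f(\epsilon)\,n^3\log n$, for arbitrary non-negative weights. The function $f$ is computable but very large. The result extends to $g$ groups, each of which may pay for any edge, with $f$ depending also on $g$. We also prove that a deterministic FPTAS for two groups exists if and only if bipartite Exact Matching is in P. We do not settle that question.

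**Keywords:** Fairness · Matching · Approximation Schemes · Derandomization.

## 1 Introduction

A cheapest perfect matching need not be a good one when its cost has to be shared. If most of its weight lies on a few edges, there may be no way to divide these edges evenly among those who pay. Bandyapadhyay et al. [2] formalized this issue as Socially Fair Matching, borrowing an objective from fair clustering [1, 7]. Every matched edge is charged to one of two groups, and the larger of the two bills is minimized.

They proved weak NP-hardness and gave two approximation schemes. The first is deterministic. It enumerates the heavy edges of an optimal solution and takes time $n^{O(1/\epsilon)}$. The second takes time $(n/\epsilon)^{O(1)}$, but uses randomized identity testing. They asked for a deterministic scheme of the second kind.

**Our results and contributions.** We remove $\epsilon$ from the exponent of $n$ without using randomness. Theorem 1 gives a deterministic *efficient* PTAS (EPTAS) with running time $f(\epsilon)\,n^3\log n$. For each fixed accuracy, this is within a logarithmic factor of the Hungarian method. The theorem also covers $g$ groups, each allowed to pay for any edge, in time $f(g,\epsilon)\,n^3\log n$. Our bound on $f$ comes from Ramsey's theorem, so the algorithm is of theoretical interest only.

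Theorem 2 identifies what a further step would require: the question of [2] is equivalent to the existence of a deterministic polynomial-time algorithm for bipartite Exact Matching.

Our algorithm guesses only rounded weights and reduced costs of the heavy edges. It must then choose one edge of each guessed type so that the light edges carry a cheap flow between the chosen edges. The main tool is a rounding lemma. Suppose that we have many candidate choices, and that every large subfamily is feasible when the two ends of an edge may be taken from different candidates. Then the candidates contain a true solution of almost the same cost. We use this lemma first to solve a version in which capacities may be exceeded at a price. We use it again to combine $O(\log n)$ such solutions into one that respects all capacities.

**Related work.** Exact Matching asks for a perfect matching with a prescribed number of red edges [16]. It has a randomized polynomial-time algorithm [14], and exact algorithms of this kind yield multi-objective approximation schemes [17].

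Two recent preprints concern its derandomization. Goel [8] derives a deterministic $2^{n^{o(1)}}$-time algorithm from recently announced lower bounds for the permanent. Du [5] claims a deterministic algorithm for bipartite graphs with $O(n^6)$ arithmetic operations. If correct, Du's claim gives a deterministic FPTAS through the standard reduction, with a much larger exponent of $n$ than ours. We have not verified these preprints, and we use neither. Apart from this consequence of [5], we know of no earlier deterministic scheme whose exponent is independent of $\epsilon$.

The problem with $g$ groups is the partitioning min-max weighted matching problem of Kress et al. [12], without their bound on the group sizes. Doron-Arad et al. [4] gave an EPTAS for budgeted matching. There the matching need not be perfect, so conflicting edges can be discarded.

**Further related work on the techniques.** Treating large items separately and assigning small ones greedily goes back to Graham [9] and is also the basis of the PTAS in [2]. The representation of disjoint paths by determinants is classical [6, 13], as is its valuated form [15]. Kratsch and Wahlström [11] used such representations for kernelization, whereas we need them only in the analysis. We also use online gradient ascent [19], Clarkson's reweighting [3], and the sample compression argument of Littlestone and Warmuth.

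**Organization.** Section 2 fixes notation and Section 3 proves the rounding lemma. Section 4 gives the approximation scheme and the equivalence with Exact Matching. Section 5 lists open questions.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Running times count arithmetic operations on rationals. A *constant* is computable from the stated parameters and independent of the graph.

**Socially Fair Matching.** The input is a complete bipartite graph with sides $R,B$ of size $n$, non-negative rational weights $w$, and a number $g\ge2$ of groups. A solution is a perfect matching together with a partition of its edges into $g$ parts. Its cost is the largest weight of a part, and $OPT$ is the least possible cost. The problem of [2] is the case $g=2$.

**Networks and flows.** A *network* is a loopless digraph with rational arc costs $c\ge0$ and capacities in $\{1,\infty\}$. Parallel arcs are allowed. We require every ordered pair of distinct vertices to be joined by a *spare arc* of cost $2$ and infinite capacity.

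Let $I,J$ be multisets of vertices of equal size. An *$(I,J)$-flow* is an integral flow that respects the capacities and has a unit of supply at each element of $I$ and a unit of demand at each element of $J$. We say that it has $|I|$ *units*. It decomposes into cycles and $|I|$ simple paths, possibly without arcs, that pair $I$ with $J$. Its minimum cost is denoted $\nu(I,J)$, so
$$0\le\nu(I,J)\le2|I|.$$
We take optimal flows to be sums of $|I|$ paths. They can be computed with $|I|$ runs of Dijkstra's algorithm.

The residual graph of an optimal $(I,J)$-flow has no negative cycle, and its distance function $d$ satisfies
$$\nu(I+h,J+t)=\nu(I,J)+d(h,t).\tag{1}$$
See [18] for these facts. In Lemma 1 and Section 3, we replace each arc of infinite capacity by more parallel unit arcs than the flows under consideration need.

**Jumps, selections and samples.** Fix multisets $S,T$ of size $k\ge1$ and a number $r$ of *classes*, and put $\kappa=k+r$. A *jump* is an ordered pair $(t,h)$ of vertices, called its *tail* and its *head*. It absorbs one unit of flow at $t$ and releases it at $h$. Each class is a set of jumps.

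A *selection* $F$ takes at most one jump from each class. Writing $h(F)$ and $t(F)$ for its multisets of heads and tails, we put
$$\nu(F)=\nu(S+h(F),\,T+t(F)).$$

A *sample* takes exactly one jump from each class. In a list of samples, $(t^a_i,h^a_i)$ is the jump of class $a$ in sample $i$. The head and the tail of a class are its *ends*. An *assignment* from a set $X$ of indices gives each of the $2r$ ends an index in $X$, and hence a vertex. The two ends of a class may receive different indices. The *value* of the assignment is $\nu(S+\text{heads},T+\text{tails})$, and $\lambda(X)$ is the least such value.

**Observation 1.** *For each class $a$, add a vertex of supply $1$ with free uncapacitated arcs to all $h^a_i$, $i\in X$, and a vertex of demand $1$ with such arcs from all $t^a_i$, $i\in X$. Keep the supplies $S$ and the demands $T$. By flow integrality, $\lambda(X)$ is the minimum cost of a fractional flow in this instance.*

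**Valuations and matrices.** The next lemma is a weighted form of the classical path determinant [6, 13, 15].

**Lemma 1.** *Let $(u_x)$ and $(v_y)$ be finite lists of vertices, with repetitions allowed. There is a matrix $K$ over a field with a discrete valuation $\operatorname{val}$ such that, whenever $|X|=|Y|$,*
$$\operatorname{val}\det K[X,Y]=\nu(\{u_x\}_{x\in X},\{v_y\}_{y\in Y}).$$

*Proof.* Let $E$ be the arc set. Add a free entry arc $x$ into each $u_x$ and a free exit arc $y$ out of each $v_y$. If arc $e'$ starts where arc $e$ ends, put $A_{ee'}=z_{ee'}\tau^{c(e')}$, where the $z_{ee'}$ are distinct indeterminates. All other entries are zero. Let $\operatorname{val}$ be the order in $\tau$, and define $K$ by
$$K[X,Y]=A_{XY}+A_{XE}(\mathrm{Id}-A_{EE})^{-1}A_{EY}.$$
Then
$$\det K[X,Y]\cdot\det(\mathrm{Id}-A_{EE})=\pm\det\begin{pmatrix}A_{XY}&A_{XE}\\A_{EY}&A_{EE}-\mathrm{Id}\end{pmatrix}.$$
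The terms on the right correspond to arc-disjoint families of trails pairing $X$ with $Y$, together with closed trails. Different terms have different monomials in $z$, and the exponent of $\tau$ is the cost. Finally, $\det(\mathrm{Id}-A_{EE})$ has valuation $0$. ∎

**Ramsey's theorem.** We use it in the following form [10]. Fix finitely many colorings of increasing tuples, with given arities and numbers of colors. Every sufficiently large ordered set has a subset of any prescribed size on which all these colorings are constant, and the required size is computable. By rounding, bounded real functions of tuples can be made constant up to any fixed error.

## 3 Rounding a List of Samples

Fix $\delta\in(0,1]$. In the next two lemmas, $\phi$ is an optimal $(I,J)$-flow with $|I|<\kappa$, and $d$ is the distance in its residual graph. By (1), $-2\kappa\le d\le2$.

The *refund* of a set of residual arcs is the total cost of the arcs of $\phi$ that they reverse. The whole residual graph has refund $c(\phi)\le2\kappa$, and a path of cost at most $-\gamma$ has refund at least $\gamma$.

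We first show that a saving obtained from different indices can also be obtained from a single index.

**Lemma 2.** *There is a constant $N=N(\kappa,\delta)$ with the following property. If $\gamma\ge\delta$ and $d(h_i,t_j)\le-\gamma$ for all $1\le i<j\le N$, then $d(h_i,t_i)\le-\gamma+\delta$ for some $i$.*

*Proof.* Pass to a subsequence on which the numbers $d(h_i,t_j)$ with $i<j$ differ by at most $\delta/4$, and likewise those with $i>j$. Let $d_0\le-\gamma$ be their minimum over $i\ne j$. After reversing the order if necessary, $d(h_i,t_j)\le d_0+\delta/4$ for all $i<j$. A shortest path $P_{ij}$ from $h_i$ to $t_j$ then has refund at least $3\delta/4$.

Choose an integer $q>4\kappa/\delta$ and put $\zeta=\delta/(4q)$. On a further subsequence, the common arcs of $P_{ij}$ and $P_{i'j'}$ have refund at least $\zeta$ either for all $i<j<i'<j'$ or for none. In the second case, the union of the $q$ paths $P_{12},P_{34},\dots$ has refund at least
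$$q(3\delta/4-q\zeta)>2\kappa,$$
which is impossible. So the first case holds.

For $i\ge3$, let $[x_i,y_i]$ be the smallest subpath of $P_{12}$ containing its common arcs with $P_{i,i+1}$. Each has refund at least $\zeta$, so for large $N$ they cannot all be disjoint. Hence there is an $i\ge4$ such that $x_i$ does not come after $y_{i-1}$ on $P_{12}$.

Cut $P_{12}$, $P_{i,i+1}$ and $P_{i-1,i}$ at these two vertices and reassemble the pieces into the walks
$$h_i\to x_i\to y_{i-1}\to t_i,\qquad h_1\to x_i\to t_{i+1},\qquad h_{i-1}\to y_{i-1}\to t_2.$$
There is no negative cycle, so each of the last two walks costs at least $d_0$. Therefore $d(h_i,t_i)+2d_0\le3(d_0+\delta/4)$. ∎

For any flow $\psi$, let $d^+_\psi$ be the distance in its residual graph when backward arcs are given length $0$. These lengths are non-negative and bound the true costs from above. The next lemma lets us work with them at little loss.

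**Lemma 3.** *For every $N_1$ there is a constant $N=N(\kappa,\delta,N_1)$ with the following property. If $\gamma\ge\delta$ and $d(h_i,t_i)\le-\gamma$ for all $i\in[N]$, then there are vertices $u,v$, an $(I+u,J+v)$-flow $\psi$, and a set $X$ of $N_1$ indices such that*
$$c(\psi)+d^+_\psi(v,t_i)+d^+_\psi(h_j,u)\le c(\phi)-\gamma+3\delta\qquad\text{for all }i,j\in X.$$

*Proof.* Break ties by a tiny positive perturbation of the residual costs, so that shortest paths are unique. Let $P_i$ be the shortest path from $h_i$ to $t_i$. We maintain a set $X$ and a subpath $Q$ common to all $P_i$ with $i\in X$. Each $P_i$ has refund at least $\delta$, so some arc lies on at least a $\delta/(2\kappa)$ fraction of the paths. We start with this arc and these paths.

If at least half of the paths have refund at most $\delta$ on each side of $Q$, keep those paths and stop. Otherwise at least a quarter have refund more than $\delta$ on the same side, say after $Q$.

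For each such path, let $Y_i$ consist of its arcs $e$ after $Q$ for which the stretch from the end of $Q$ through $e$ has refund at least $\delta/2$. Then $Y_i$ has refund at least $\delta/2$. Some arc therefore belongs to at least a $\delta/(4\kappa)$ fraction of the sets $Y_i$. By uniqueness, the corresponding paths agree from $Q$ through this arc. Keep those paths and extend $Q$ through the arc.

Each extension raises the refund of $Q$ by at least $\delta/2$. The process thus stops after at most $4\kappa/\delta$ extensions, with a constant fraction of the indices left. By pigeonhole, we may also assume that the costs of the parts after $Q$ differ by at most $\delta$.

Let $Q$ run from $u$ to $v$, and obtain $\psi$ by augmenting $\phi$ along $Q$. The parts of $P_i$ outside $Q$ remain residual paths. The new length of each part exceeds its cost by at most $\delta$. Hence the left side of the claimed inequality is at most $c(\phi)+c(P_j)+3\delta$. ∎

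Now consider a list of samples and an integer $m_0$. A pair $(a,b)$ of classes is *$\ell$-linked* if, for every set $Y$ of $m_0$ indices and every flow $\psi$ with at most $\kappa$ units, there are $i,j\in Y$ with $d^+_\psi(h^a_i,t^b_j)\le\ell$.

**Lemma 4.** *There is a constant $N=N(\kappa,\delta,m_0)$ with the following property. Consider $N$ samples and distinct classes $a_1,\dots,a_q$ such that $(a_x,a_{x+1})$ is $\ell_x$-linked for each $x<q$. Suppose that $|I|=|J|<\kappa$ and*
$$\nu(I+h^{a_q}_i,\,J+t^{a_1}_j)\le V\qquad\text{for all }i<j.$$
*Then some selection $F$ from these samples and classes satisfies*
$$\nu(I+h(F),J+t(F))\le V+\sum_x\ell_x+4\delta.$$

*Proof.* Put $\gamma=\nu(I,J)-V$. If $\gamma\le2\delta$, take $F=\emptyset$. Otherwise, by (1), we may apply Lemma 2 to many disjoint blocks of indices. This gives many indices $i$ with $d(h^{a_q}_i,t^{a_1}_i)\le-(\gamma-\delta)$. Lemma 3 then gives $u,v,\psi$ and a set $X_1$ of $qm_0$ indices with
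$$c(\psi)+d^+_\psi(v,t^{a_1}_i)+d^+_\psi(h^{a_q}_j,u)\le V+4\delta\qquad(i,j\in X_1).$$

Let $X_{x+1}$ consist of those $j\in X_x$ for which $d^+_\psi(h^{a_x}_i,t^{a_{x+1}}_j)\le\ell_x$ for some $i\in X_x$. Since the pair is linked, $|X_x\setminus X_{x+1}|<m_0$. Thus $X_q\ne\emptyset$.

Tracing back from an element of $X_q$ gives a walk from $v$ to $u$ that consists of residual arcs of $\psi$ and one jump from each class $a_x$. Give the jumps length $0$. All lengths are non-negative, so we can shorten the walk to a simple path without increasing its length. Let $F$ be the set of jumps on this path. Augmenting $\psi$ along its other arcs gives an $(I+h(F),J+t(F))$-flow of the required cost. ∎

We can now prove the rounding lemma.

**Lemma 5.** *For all $k,r,m$ and $\eta\in(0,1]$ there is a constant $L$ with the following property. If $L$ samples satisfy $\lambda(X)\le V$ for every set $X$ of $m$ indices, then some selection $F$ from these samples has $\nu(F)\le V+\eta$.*

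*Proof.* The case $r=0$ is trivial. Otherwise put
$$\delta=\frac{\eta}{7r},\qquad \rho=\kappa+\Big\lceil\frac{2\kappa+1}{\delta}\Big\rceil,\qquad D=k+r\rho,\qquad \delta_0=\frac{\delta}{(D+1)^{2r}}.$$

A *pairing* $\mu$ is a set of ordered pairs of classes with distinct first entries and distinct second entries. The pair $(a,b)$ uses up the head of $a$ and the tail of $b$, and $a=b$ is allowed. The remaining ends are *free*. A *$\mu$-assignment* gives indices to the free ends only, and its value is defined using those ends only. Its *pattern* records which of $<,=,>$ holds between any two of its indices.

Let $\sigma_{ab}(X)$ be the minimum of $\nu(\{h^a_i\}_{i\in Y},\{t^b_j\}_{j\in Y'})$ over all $\rho$-element subsets $Y,Y'\subseteq X$. By Ramsey's theorem, we pass to a set $X_0$ of at least $m$ indices, as large as we need, on which:

- for each $\mu$, the values of $\mu$-assignments with the same pattern differ by at most $\delta_0$;
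- for each $a,b$, the numbers $\sigma_{ab}(X)$ with $|X|=2\rho$ differ by at most $1$.

Put $\ell_{ab}=\sigma_{ab}(X_0)/\rho\in[0,2]$.

*Step 1: on $X_0$, each pair $(a,b)$ is $(\ell_{ab}+\delta)$-linked, with $m_0=2\rho$.* The minimum $\sigma_{ab}(X_0)$ is attained within $2\rho$ indices. So any $2\rho$ indices admit a flow $\chi$ of $\rho$ units, from heads of $a$ to tails of $b$, with cost at most $\rho\ell_{ab}+1$.

Let $\psi$ have at most $\kappa$ units, and decompose $\chi-\psi$ in the residual graph of $\psi$. At least $\rho-\kappa$ of the resulting paths lead from a supply of $\chi$ to a demand of $\chi$. They are arc-disjoint, and their forward arcs belong to $\chi$. One of them therefore has length at most
$$\frac{\rho\ell_{ab}+1}{\rho-\kappa}\le\ell_{ab}+\delta.$$

*Step 2: choosing a pairing.* Let $\nu_\mu$ be the least value of a $\mu$-assignment from $X_0$. Choose $\mu$ to minimize
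$$\nu_\mu+\sum_{(a,b)\in\mu}(\ell_{ab}-\delta).$$
Comparison with the empty pairing gives
$$\nu_\mu+\sum_{(a,b)\in\mu}\ell_{ab}\le V+r\delta.\tag{2}$$
If the head of $a$ and the tail of $b$ are free, comparison with $\mu+(a,b)$ gives
$$\nu_{\mu+(a,b)}+\ell_{ab}\ge\nu_\mu+\delta.\tag{3}$$

*Step 3: the free ends can be put in any order.* Call a pattern *$x$-good* if all its $\mu$-assignments have value at most $\nu_\mu+x$. Some pattern is $\delta_0$-good. We claim that if a pattern is $x$-good and $\delta_0\le x<\delta/D$, then moving any one end above all the others gives a $(D+1)x$-good pattern. By symmetry, assume that this end is the head of a class $a$.

Take $K$ from Lemma 1, with rows for $S$ and all heads, and columns for $T$ and all tails. In the block with rows $h^a_i$ and columns $t^b_j$, where $i,j\in X_0$, the least valuation of a $\rho\times\rho$ minor is $\rho\ell_{ab}$. This equals the sum of the $\rho$ smallest exponents in the Smith normal form of the block. Thus the $\rho$-th exponent is at least $\ell_{ab}$. It follows that the block is the sum of a matrix of rank less than $\rho$ and a matrix whose entries have valuation at least $\ell_{ab}$.

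Choose $D$ assignments of the given pattern, each with all its indices above those of the previous one. Let $Z_{ji}$ be the minor of $K$ for the assignment that takes the head of $a$ from the $j$-th assignment and every other end from the $i$-th. All entries of the $D\times D$ matrix $Z$ have valuation at least $\nu_\mu$. The diagonal entries have valuation at most $\nu_\mu+x$. The entries with $j>i$ belong to the new pattern.

Expand each $Z_{ji}$ along the row of the head of $a$. The cofactors depend only on $i$. In the term for each free tail $b$, replace the entry of $K$ by its low-rank part. This gives a matrix $Z'$ with
$$\operatorname{rank}Z'\le k+r(\rho-1)<D.$$
The cofactor for $b$ has valuation at least $\nu_{\mu+(a,b)}$. By (3), every entry of $Z-Z'$ has valuation at least $\nu_\mu+\delta$.

Suppose that $\operatorname{val}Z_{ji}>\nu_\mu+Dx$ for all $j>i$. Since $Dx<\delta$, the matrix $Z'$ obeys the same three valuation bounds as $Z$. In $\det Z'$, the diagonal term then has valuation at most $D\nu_\mu+Dx$. Every other term contains an entry with $j>i$ and has larger valuation. Hence $\det Z'\ne0$, a contradiction.

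So some assignment of the new pattern has value at most $\nu_\mu+Dx$, and all of them have value at most $\nu_\mu+Dx+\delta_0$. This proves the claim. Applying it at most $2r$ times shows that every strict ordering of the free ends is $\delta$-good.

*Step 4: choosing the jumps.* View $\mu$ as a digraph on the classes. It consists of paths, possibly with one vertex, and cycles. Discard the cycles and number the paths $1,\dots,s$. Each path has two free ends: the tail of its first class and the head of its last class. Order the free ends path by path, with the head first within each path. By Step 3, every increasing assignment has value at most $\nu_\mu+\delta$.

We process the paths in order. We maintain a selection $F$ on the processed paths, a large index set $X$, and a bound $V'$. The invariant is that $F$, together with any increasing assignment from $X$ to the unprocessed ends, has value at most $V'$. Initially $F=\emptyset$, $X=X_0$ and $V'=\nu_\mu+\delta$.

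Let $X'$ be the first $N$ elements of $X$, with $N$ from Lemma 4. Fix an increasing assignment from $X\setminus X'$ to the ends of the paths after the current one. By Step 1 and Lemma 4, the two ends of the current path can be replaced by a selection $F'$ from $X'$. The bound increases by at most $4\delta+\sum(\ell_{ab}+\delta)$, where the sum is over the arcs of that path.

There are at most $(N+1)^r$ possibilities for $F'$. By Ramsey's theorem, one of them works for all increasing assignments from a large subset of $X\setminus X'$. Add it to $F$ and continue with that subset.

This takes at most $r$ rounds, so a constant initial size suffices. By (2), the final selection satisfies
$$\nu(F)\le\nu_\mu+\delta+\sum_{(a,b)\in\mu}(\ell_{ab}+\delta)+4r\delta\le V+7r\delta=V+\eta.\qquad∎$$

## 4 A Deterministic EPTAS for Arbitrary Weights

We first solve the following problem, which we call Jump Selection. The input consists of a network with $O(n)$ vertices and $O(n^2)$ arcs, multisets $S,T$ of size $k$, $r$ classes of jumps, and a number $V\le1$. We are promised that some selection has $\nu(F)\le V$, and we seek one that is almost as good.

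Let $U$ be the set of unit-capacity arcs. We may assume $|U|\ge2$. A *routing* for $F$ is a list of simple paths pairing $S+h(F)$ with $T+t(F)$, with capacities ignored. Its *load* $\Phi_e\le\kappa$ is the number of paths that use the arc $e$. Vectors indexed by $U$ are extended by zero to the other arcs.

### 4.1 Soft Capacities

**Lemma 6.** *Suppose we are given an instance of Jump Selection, numbers $\delta\in(0,1]$ and $\Lambda\ge1$, and a vector $p\ge0$ on $U$ with $\|p\|_1\le\Lambda$. In deterministic time $f(k,r,\delta,\Lambda)\,n^3$, for a computable $f$, we can find a selection and a routing for it with*
$$c\cdot\Phi+\sum_{e\in U}p_e(\Phi_e-1)^+\le V+3\delta.$$

*Proof.* Form the *soft network* by adding, parallel to each $e\in U$, an uncapacitated arc of cost $c_e+p_e$. It suffices to find a selection of value at most $V+3\delta$ in the soft network.

Let $F^*$ be an inclusion-minimal selection with $\nu(F^*)\le V$ in the original network. The paths of its optimal flow and its jumps join into $k$ routes from $S$ to $T$. There is no closed route, since such a route could be deleted. Guess the sequence of classes and the final vertex of each route, and discard the unused classes. There are constantly many guesses. Every sample now determines at most $\kappa$ *legs*, namely the pairs of vertices that must be joined to complete its routes.

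Put $\alpha=\delta/(\Lambda\kappa^2)$ and $m=\lceil\Lambda/(\alpha\delta)\rceil$, and take $L$ from Lemma 5 with $\eta=\delta$. We construct $L$ samples and, for every $X\subseteq[L]$, a vector $y_X\in[0,1]^U$. Let $q_X$ be the coordinatewise product of $p$ and $y_X$, and start with $y_\emptyset=0$.

In step $i$, choose a sample such that
$$\sum_{\text{legs }(u,v)}\operatorname{dist}_{c+q_X}(u,v)\le V+\|q_X\|_1+\delta\qquad\text{for all }X\subseteq[i-1].\tag{4}$$
Let $\Phi_{X,i}$ be the load of the corresponding shortest paths. Define $y_{X\cup\{i\}}$ by clipping each coordinate of $y_X+\alpha(\Phi_{X,i}-1)$ to $[0,1]$.

Such a sample can be found as follows. The flow for $F^*$ respects the capacities, so $F^*$ satisfies (4) even without the term $\delta$. Compute all distances for each of the at most $2^L$ length functions. These distances lie in $[0,2]$.

Enumerate an upper bound for each leg and each $X$, in multiples of $\delta/\kappa$, keeping only those choices that imply (4). At least one choice is met by $F^*$. A choice specifies which vertex pairs are allowed for each leg. We can then find suitable jumps by scanning each route from its source and maintaining the set of reachable vertices. The routes impose no constraints on one another.

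Now fix any indices $i_1<\dots<i_m$. Write $y_j$ and $\Phi_j$ for $y_X$ and $\Phi_{X,i_j}$ with $X=\{i_1,\dots,i_{j-1}\}$. Use the form $\langle x,x'\rangle=\sum_{e\in U}p_ex_ex'_e$ and its seminorm. For every $y\in[0,1]^U$,
$$\|y_{j+1}-y\|^2\le\|y_j-y\|^2+2\alpha\langle y_j-y,\Phi_j-1\rangle+\alpha^2\Lambda\kappa^2.$$
Summing gives the usual regret bound [19],
$$\sum_{j=1}^m\langle y-y_j,\Phi_j-1\rangle\le\frac{\Lambda}{2\alpha}+\frac{m\alpha\Lambda\kappa^2}{2}\le m\delta.$$

Condition (4) says that $c\cdot\Phi_j+\langle y_j,\Phi_j-1\rangle\le V+\delta$. Let $\bar\Phi$ be the average of the $\Phi_j$, and let $y$ indicate the arcs with $\bar\Phi_e>1$. We obtain
$$c\cdot\bar\Phi+\sum_{e\in U}p_e(\bar\Phi_e-1)^+\le V+2\delta.$$

By Observation 1, any $m$ of the samples therefore have $\lambda\le V+2\delta$ in the soft network. Lemma 5 shows that one of the at most $(L+1)^r$ selections from the samples has soft value at most $V+3\delta$. We evaluate them all. The distance computations dominate the running time. ∎

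### 4.2 Hard Capacities

Routings that rarely overload any given arc will supply the hypothesis of Lemma 5. The point of the next lemma is that $m$ does not depend on the size of the network.

**Lemma 7.** *For all $k,r,\delta$ there are constants $m,C$ with the following property. Consider a finite distribution over samples, each equipped with a routing of cost at most $V$. Suppose that $\Pr[\Phi_e\ge2]\le\beta$ for every $e\in U$. Then $m$ independent draws satisfy $\lambda([m])>V+\delta$ with probability at most $C\beta$.*

*Proof.* Put $\xi=\delta/(4\kappa+2)$ and choose $m>2r+2\kappa(2/\xi+1)$. Suppose that $\lambda([m])>V+\delta$. Take an optimal assignment. Let $\phi$ be an optimal flow for it, written as $\kappa$ paths and chosen by a fixed rule from the assigned vertices.

Apply linear programming duality to the instance of Observation 1. We get potentials $\pi$ and prices $q\ge0$, supported on the unit-capacity arcs of $\phi$, such that
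$$\pi(v)-\pi(u)\le c_e+q_e\quad\text{for every arc }e=(u,v),\text{ with equality on }\phi.\tag{5}$$
The dual constraints of the added free arcs show that the routing of every draw satisfies
$$\sum_{\text{paths }P}\big(\pi(\text{end of }P)-\pi(\text{start of }P)\big)-\|q\|_1\ \ge\ \lambda([m])\ >\ V+\delta.\tag{6}$$
Because of the spare arcs, we can shift $\pi$ into $[0,2]$. Then (6) gives $\|q\|_1\le2\kappa$.

Call any pair $(\pi',q')$ *compatible* if it satisfies (5), $0\le\pi'\le2$ and $\|q'\|_1\le2\kappa$, with $q'\ge0$ supported on the unit-capacity arcs of $\phi$. A compatible potential is non-decreasing along each path of $\phi$.

If a path in one of the $m$ routings meets the vertices of the paths of $\phi$, call its first and last such vertices *contacts*. The *level* of a number $x$ is $\lfloor x/\xi\rfloor$. For each path of $\phi$ and each level, mark the first and the last contact on that path whose potential has this level. Attribute each mark to one draw of which it is a contact.

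There are at most $2\kappa(2/\xi+1)$ marks. Hence some draw $i$ supplies no mark and is not used by the assignment. Record the following *description*:

- the index $i$ and the assignment;
- for each mark, its draw, its path in that draw's routing, whether it is the first or last contact of that path, and the level of its potential;
- the level of $\|q\|_1$.

The number of possible descriptions is a constant $C'$. The description and the draws other than $i$ determine $\phi$ and the marked vertices. From these data alone, fix a compatible pair $(\pi',q')$ with the recorded levels, whenever one exists. In our situation one does, namely $(\pi,q)$.

Each contact of draw $i$ lies on a path of $\phi$ between two marks of its own level. By monotonicity, $|\pi-\pi'|\le\xi$ at every such contact.

Let $P$ be a path of draw $i$. Its arcs before the first contact and after the last contact have $q_e=0$. Apply (5) for $(\pi,q)$ on these two parts, and for $(\pi',q')$ between the contacts. This gives
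$$\pi(\text{end of }P)-\pi(\text{start of }P)\le(c+q')(P)+2\xi.$$
The same bound holds if $P$ has no contacts. Together with (6), it shows that the load $\Phi$ of draw $i$ satisfies
$$\sum_eq'_e(\Phi_e-1)>\delta-(2\kappa+1)\xi=\delta/2.\tag{7}$$

For a fixed description, $q'$ is independent of draw $i$. The expectation of $\sum_eq'_e(\Phi_e-1)^+$ is therefore at most $2\kappa^2\beta$. By Markov's inequality, (7) has probability at most $4\kappa^2\beta/\delta$. A union bound over descriptions gives the result with $C=4C'\kappa^2/\delta$. ∎

**Lemma 8.** *Given an instance of Jump Selection and $\eta\in(0,1]$, a selection with $\nu(F)\le V+\eta$ can be found in deterministic time $f(k,r,\eta)\,n^3\log n$, for a computable $f$.*

*Proof.* Put $\delta=\eta/5$. For each $r'\le r$, take $m,C$ from Lemma 7 and then $L\ge m$ from Lemma 5, both for $r'$ classes and error $\delta$. Choose $\beta\in(0,1]$ such that $\binom Lm C\beta<1$ for every $r'$. Put $\Lambda=2^{r+2}/\beta$.

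Give every arc in $U$ weight $1$, and perform $Q=\lceil\Lambda\log_2|U|\rceil$ rounds. In each round, let $p$ be proportional to the weights, with $\|p\|_1=\Lambda$. Apply Lemma 6, store its selection and routing, and double the weight of every arc in $U$ with load at least $2$.

Since $V+3\delta\le2$, each round multiplies the total weight by at most $1+2/\Lambda$. If an arc is overloaded in $j$ rounds, then
$$2^j\le|U|(1+2/\Lambda)^Q,\qquad\text{and so}\qquad j\le4Q/\Lambda.$$

At least $Q/2^r$ stored selections use exactly the same set of classes. Regard them as samples for those classes. Under the uniform distribution on these samples, each arc is overloaded with probability at most $\beta$.

By Lemma 7 and the choice of $\beta$, there is a list of $L$ of these samples in which any $m$ have $\lambda\le V+4\delta$. By Lemma 5, the stored jumps contain a selection with $\nu(F)\le V+5\delta$.

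Probability was used only to prove that this selection exists. The algorithm finds it by evaluating all selections from the stored jumps. There are at most $(Q+1)^r$ of them, which is at most a constant times $n$, and each takes time $O(\kappa n^2)$. ∎

### 4.3 From Matchings to Jumps

Use the Hungarian method to compute a minimum-weight perfect matching $M_0=\{u_iv_i:i\in[n]\}$, where $u_i\in R$ and $v_i\in B$. It also gives reduced costs $c\ge0$ that vanish on $M_0$ and satisfy
$$w(M)=w(M_0)+c(M)$$
for every perfect matching $M$.

If $w(M_0)=0$, we are done. Otherwise scale the weights so that $w(M_0)=1/g$. Then $1/g^2\le OPT\le1/g$. The matching $M^*$ of an optimal solution satisfies
$$c(M^*)\le w(M^*)\le g\cdot OPT\le1.$$

Put $\theta=1/\lceil3g^2/\epsilon\rceil$. An edge is *heavy* if its weight exceeds $\theta$, and *light* otherwise. Each of $M_0$ and $M^*$ has at most $1/\theta$ heavy edges. The *type* of a heavy edge with $w(e),c(e)\le1$ is
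$$\big(\lceil w(e)/\theta^2\rceil,\ \lceil c(e)/\theta^2\rceil\big).$$

Build a network containing $R\cup B$, with the following unit-capacity arcs:

- for each light edge $u_iv_i$ of $M_0$, a free arc $v_i\to u_i$;
- for each heavy edge $u_iv_i$ of $M_0$, a free arc from a new vertex of $S$ to $u_i$, and a free arc from $v_i$ to a new vertex of $T$;
- for each light edge $u_iv_j\notin M_0$, an arc $u_i\to v_j$ of cost $c(u_iv_j)$.

Add the spare arcs. Each heavy edge $u_iv_j$, including those of $M_0$, corresponds to the jump $(u_i,v_j)$.

**Theorem 1.** *There is a computable function $f$ and a deterministic algorithm that, for every $\epsilon\in(0,1]$, returns a $(1+\epsilon)$-approximation for Socially Fair Matching with $g$ groups and arbitrary non-negative weights in time $f(g,\epsilon)\,n^3\log n$. In particular, the two-group problem has a deterministic EPTAS.*

*Proof.* Assume first that $M_0$ has a heavy edge. Starting at each vertex of $S$, follow edges of $M^*$ and light edges of $M_0$ alternately until $T$ is reached. This gives vertex-disjoint routes from $S$ to $T$. Let $e_1,\dots,e_r$ be their heavy edges, so $r\le1/\theta$.

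Guess $r$, the type of each $e_a$, and the group that pays for $e_a$ in the optimal solution. Guess also the total reduced cost of the light edges on the routes, rounded up to a multiple $V\le1$ of $\theta$. The number of guesses depends only on $g$ and $\epsilon$. Let class $a$ consist of all heavy edges with the type of $e_a$.

For the correct guess, the promise of Jump Selection holds. Lemma 8 gives a selection $F$ and a flow of cost at most $V+\theta<2$. This flow uses no spare arc.

Apart from spare arcs, each $u_i$ has one entering arc and each $v_i$ has one leaving arc, both of capacity $1$. Hence the light edges used by the flow and the edges of $F$ form a matching. This matching covers both ends of every heavy edge of $M_0$. Of the two ends of a light edge of $M_0$, it covers both or neither. Adding the uncovered edges of $M_0$ gives a perfect matching $M$ whose heavy edges are exactly those of $F$. Moreover,
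$$c(M)\le c(M^*)+2\theta+r\theta^2,\qquad\text{so}\qquad w(M)\le g\cdot OPT+3\theta.$$
If $M_0$ has no heavy edge, take $M=M_0$ and $F=\emptyset$. The same bound holds.

Charge the selected edge of class $a$, if there is one, to the group guessed for $e_a$. Each group now pays at most $OPT+r\theta^2\le OPT+\theta$. Then charge the light edges one at a time to a group with the smallest current bill. A group that receives a light edge ends with a bill of at most
$$\frac{w(M)}{g}+\theta\le OPT+3\theta\le(1+\epsilon)\,OPT.$$

We try every guess, abandon those on which a step fails, and return the best solution. ∎

### 4.4 A Deterministic FPTAS Is Equivalent to Bipartite Exact Matching

**Theorem 2.** *Socially Fair Matching with two groups has a deterministic FPTAS if and only if Exact Matching on bipartite graphs is in P.*

*Proof.* Suppose first that there is such an FPTAS. Let $H$ be a red–blue bipartite graph with $n$ vertices on each side, and let $k\in\{0,\dots,n\}$ be the required number of red edges.

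Put $Q=2n+1$. Let $s_e=Q$ for red edges and $s_e=1$ for blue edges. Replace each edge $e$ by a path of three edges with weights
$$Q^2+s_e,\qquad 2Q^2,\qquad Q^2-s_e.$$
A perfect matching of $H$ corresponds to taking the two outer edges for each matched edge, and the middle edge for every other edge. All perfect matchings of the new graph arise in this way, and all have weight $W=2Q^2|E(H)|$.

Put $A=nQ^2+kQ+(n-k)$. We claim that such a matching has a subset of weight $A$ exactly when the matching of $H$ has $k$ red edges. If it has $k$ red edges, take the edges of weight $Q^2+s_e$.

Conversely, every subset has weight $xQ^2+yQ+z$, where $|y|$ and $|z|$ are at most the numbers of matched red and blue edges, respectively. We have
$$|(y-k)Q+z-(n-k)|\le2n(Q+1)<Q^2\qquad\text{and}\qquad|z-(n-k)|<Q.$$
Weight $A$ therefore forces $x=n$, $y=k$ and $z=n-k$. So at least $k$ matched edges are red and at least $n-k$ are blue, which proves the claim.

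Add an isolated edge of weight $|W-2A|$, and put $W'=W+|W-2A|$. Complete the bipartite graph with edges of weight $W'$. A solution of cost $W'/2=\max\{A,W-A\}$ uses none of these completing edges, and no solution is cheaper. Such a solution exists exactly when some perfect matching of the subdivided graph has a subset of weight $A$. All costs are integers and $W'$ is polynomially bounded, so the FPTAS with $\epsilon=1/W'$ decides the instance in polynomial time.

The converse is the standard reduction, as in [17]. Let $W>0$ be the minimum weight of a perfect matching, so that $W/2\le OPT\le W$. Delete the edges heavier than $W$, and round the others up to integers $\bar w$ in units of $\epsilon W/(2n)$. This adds at most $\epsilon\cdot OPT$ to any bill.

Put $Z=n\lceil2n/\epsilon\rceil+1$, and replace each edge by two parallel edges of weights $\bar w$ and $Z\bar w$. The weight of a perfect matching now encodes the two bills. Finally, replace each edge of weight $x$ by a path of $2x+3$ edges, and color $x$ of its odd-position edges red. Solving Exact Matching for every target gives the best pair of bills, and edge deletion recovers a solution. ∎

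## 5 Conclusions

Socially Fair Matching can be approximated deterministically to any fixed accuracy in time $O(n^3\log n)$, for any fixed number of groups. We have not obtained a polynomial dependence on $1/\epsilon$. By Theorem 2, doing so for two groups amounts to derandomizing bipartite Exact Matching.

A single-exponential dependence may be easier to reach, but would require a proof of Lemma 5 that avoids Ramsey's theorem. Our arguments use flows throughout, so the case of non-bipartite graphs also remains open.
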